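# When does latent conditioning improve the Vecchia likelihood?

Claude

*Autonomous unpublished manuscript*

## Abstract

A general Vecchia approximation of a noisy Gaussian process can condition on observations, on latent variables, or on a mixture such as sparse general Vecchia (SGV). Latent conditioning is always best for the joint distribution of process and data. We ask what happens to the likelihood of the data alone, when nearest-neighbor conditioning sets have a fixed size $m$ and the locations become dense in a bounded domain.

Standard Vecchia has a positive limiting Kullback–Leibler (KL) error per observation. For every nondifferentiable isotropic covariance, the error per observation of SGV tends to zero, for any locations and ordering, provided that each variable keeps a latent neighbor. Fully latent Vecchia has no such guarantee. For Matérn covariances of noninteger smoothness on coordinate-ordered grids, with neighbors that reproduce the relevant polynomials, its limit is the logarithmic Mahler measure of a kriging filter. In one example this limit is positive while that of SGV is zero. In another it is more than twice that of standard Vecchia at every noise level.

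For stationary processes on a regular one-dimensional grid ordered from left to right, the error per observation vanishes under latent conditioning if and only if the process has fewer than $m$ derivatives. For Matérn smoothness $\nu<m$ with $2\nu$ not an integer, we find the exact order of the total error. It approaches linear growth as $\nu$ approaches an integer.

## 1 Introduction

Spatial data are often modeled as a Gaussian process (GP) plus independent noise. For large datasets, a common substitute for the exact likelihood is the approximation of Vecchia (1988), in which each variable conditions on a few earlier neighbors. It can be applied to the observations (Stein et al., 2004) or to the latent process (Datta et al., 2016).

Katzfuss and Guinness (2021) let each neighbor enter in either form. They introduced sparse general Vecchia (SGV), which limits latent conditioning so that the posterior Cholesky factor has no fill-in. For the joint distribution of process and data, they proved that latent Vecchia is at least as accurate as SGV, and SGV at least as accurate as standard Vecchia. They also noted that this ordering need not survive integration over the latent variables, although their experiments mostly followed it. Zhang and Banerjee (2018) and Zhang et al. (2021) give small examples in which standard Vecchia wins, together with heuristics and simulations favoring latent Vecchia in general. Datta (2021) shows empirically that the implied variances depend on the ordering.

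Existing guarantees mostly concern other regimes. Schäfer et al. (2021) and Kang et al. (2024) obtain vanishing KL divergence for certain elliptic covariances with boundary conditions, using maxmin ordering and polylogarithmically many neighbors. Szabo and Zhu (2024) obtain posterior contraction rates for specially constructed conditioning sets. Stein (2014) studies infill KL divergences of low-rank and block approximations. We know of no asymptotic comparison of the three Vecchia likelihoods with a fixed number of neighbors.

Here we carry out this comparison. The main finding is that the SGV rule, which was introduced to save computation, also acts as a stability condition. It excludes a failure that can make latent Vecchia the least accurate of the three methods. We also determine in what sense the one-dimensional guideline of Katzfuss and Guinness (2021, Sect. 6.2) is valid, namely to order from left to right and take more neighbors than the smoothness.

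Two ideas that we use are known. Two-dimensional linear prediction filters can be unstable (Genin and Kamp, 1975; Marzetta, 1980). Stein (2011) identified the vanishing of the low-frequency part of a kriging error as the key to screening. His conjecture, which motivated the guideline, concerns noise-free prediction and is not addressed here.

Section 2 sets up the problem and treats standard Vecchia. Sections 3 and 4 treat SGV and latent Vecchia, Section 5 treats one-dimensional domains, and Section 6 concludes. Auxiliary facts and all proofs are in Appendices A and B.

## 2 General Vecchia likelihoods under infill

### 2.1 Model and approximations

Let $y(\cdot)$ be a zero-mean GP with a continuous, strictly positive-definite covariance $K$ and constant variance $\sigma^2$. Let $s_1,\ldots,s_n\in[0,1]^d$ be distinct ordered locations, which may change with $n$. We observe $z_i=y_i+\varepsilon_i$, where $y_i=y(s_i)$ and the $\varepsilon_i$ are independent $\mathcal N(0,\tau^2)$. There are no additional knots. Throughout, $K$, $\tau^2>0$, and $m\ge1$ are fixed. Constants, including those implied by $\lesssim$ and $\asymp$, do not depend on $n$.

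Let $q(i)$ index the $\min(m,i-1)$ nearest predecessors of $s_i$, with ties broken by a fixed ranking of the locations. A partition of each $q(i)$ into $q_y(i)$ and $q_z(i)$ defines
$$
\widehat f(y,z)=\prod_{i=1}^n f(y_i\mid y_{q_y(i)},z_{q_z(i)})\,f(z_i\mid y_i),
$$
where $f$ denotes exact densities. We compare three choices:

- **Standard Vecchia:** $q_z(i)=q(i)$.
- **Latent Vecchia:** $q_y(i)=q(i)$.
- **SGV:** if $j<k$ both lie in $q_y(i)$, then $j\in q_y(k)$. In this article we also require $q_y(i)\neq\emptyset$ for $i\ge2$.

The greedy partition proposed by Katzfuss and Guinness (2021, Sect. 5) satisfies both SGV requirements. Our criterion is the one used in their numerical study,
$$
\Delta=\mathrm{KL}\big(f(z)\,\|\,\widehat f(z)\big).
$$

Write $\delta_i=\max_{j\in q(i)}|s_i-s_j|$, with $\delta_1=\infty$, and $\gamma(r)=\sup_{|s-t|\le r}\mathrm E\{y(s)-y(t)\}^2$. For stationary $K$, let $F$ be the spectral measure. A Matérn covariance with smoothness $\nu$ and range $\rho$ has spectral density proportional to $(\rho^{-2}+|\omega|^2)^{-\nu-d/2}$.

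### 2.2 Matrix representation of the error

Under $\widehat f$, we have $y=By+Az+D^{1/2}\xi$, where $A$ and $B$ are strictly lower triangular, $D$ is diagonal, and $\xi$ is standard normal and independent of $\varepsilon$. Define
$$
X=D^{-1/2}(I-B),\qquad Y=D^{-1/2}A,\qquad R=(I+\tau^2XX')^{-1/2},
$$
$$
\Lambda(X)=\log\det\{I+(\tau^2X'X)^{-1}\},\qquad \Lambda_K=\log\det\{I+\operatorname{var}(y)/\tau^2\}.
$$
Expectations and variances are under $f$ unless stated otherwise, and $\|\cdot\|$ is the Frobenius norm.

**Proposition 1.** *For every partition,*
$$
2\Delta=\Lambda(X)-\Lambda_K+\mathrm E|R(X-Y)y|^2+\tau^2\|R(X-Y)\|^2-n. \tag{1}
$$
*For latent Vecchia, this becomes*
$$
2\Delta=\Lambda(X)-\|R\|^2-\Lambda_K+\mathrm E|RXy|^2. \tag{2}
$$
*Moreover, for every $u\in\mathbb R^n$,*
$$
|R(X-Y)y|^2\le |y-u|^2/\tau^2+|Xu-Yy|^2. \tag{3}
$$

There are thus two main sources of error. The term $\Lambda(X)$ is large if the latent recursion generates too much variation. The quadratic term is large if the recursion cannot follow the true process.

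### 2.3 Standard Vecchia

The following elementary limit serves as our benchmark.

**Proposition 2.** *For standard Vecchia, with any locations and ordering,*
$$
\frac{\Delta}{n}\to\frac12\log\Big(1+\frac{\sigma^2}{\tau^2+m\sigma^2}\Big).
$$

## 3 Sparse general Vecchia

Deleting the observed neighbors from an SGV approximation gives its *skeleton*, $\widehat f^{\,0}(y)=\prod_i f(y_i\mid y_{q_y(i)})$, with matrices $B^0$, $D^0$, and $X^0$. As in any decomposable model (Lauritzen, 1996), each variable and its latent parents have their exact joint distribution under the skeleton. The SGV approximation itself lacks this property, but it can be compared to its skeleton without any bound on the kriging weights.

**Proposition 3.** *Consider an SGV approximation, and let $u$ be a zero-mean random vector with $\operatorname{var}(u_{q_y(i)})\preceq\operatorname{var}(y_{q_y(i)})$ for all $i$. Then*
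$$
\Delta\le \Lambda(X^0)+\frac{\mathrm E|y-u|^2}{2\tau^2}+C\,\mathrm E|X^0u|^2+C\sum_{i\ge2}\gamma(2\delta_i),
$$
*where $C$ depends only on $m$, $\sigma$, and $\tau$.*

Call a stationary covariance *rough* if $\int|P|^2dF=\infty$ for every nonconstant polynomial $P$. Averaging $|P|^2$ over spheres shows that an isotropic covariance is rough exactly when the process is not mean-square differentiable. This includes Matérn covariances with $\nu\le1$. Roughness is preserved under geometric anisotropy.

**Proposition 4.** *The following hold for any locations, ordering, and SGV partition.*

1. *We have $\limsup\Delta/n\le\sigma^2/(2\tau^2)$.*
2. *If $K$ is rough, then $\Delta/n\to0$.*
3. *If $\gamma(r)\lesssim r^{2\eta}$ for some $\eta\in(0,1]$, then*
$$
\Delta\lesssim L^2\,n^{d/(d+2\eta)}\log n,
$$
*where $L$ is the length of the longest directed path of latent variables. Under a uniformly random ordering, with probability at least $1-1/n$, we have $L\lesssim\log n$ for all partitions.*

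For a rough process, one latent neighbor is therefore eventually better than any fixed number of observed neighbors. Under random ordering, the improvement is by a power of $n$ for every Matérn covariance. We can take $\eta=\min(\nu,1)$ if $\nu\ne1$, and any $\eta<1$ if $\nu=1$.

## 4 Latent Vecchia

One might expect latent Vecchia to inherit these guarantees, because it only replaces noisy neighbors by exact ones. We now show that parts 1 and 2 of Proposition 4 both fail for it.

Consider a rectangular grid with $n^{1/d}$ points per side, in coordinate (lexicographic) ordering. Its spacings are fixed multiples of $\delta\asymp n^{-1/d}$. Suppose that all but $O(n^{1-1/d})$ locations condition on $\{s_i+\delta h:h\in S\}$ for a fixed lag set $S$. A *filter* is a function $p(\theta)=1-\sum_{h\in S}w_he^{\mathrm i\theta'h}$ with real weights. For noninteger $\nu$, let
$$
Q(p)=\int_{\mathbb R^d}|p(\theta)|^2|\theta|^{-2\nu-d}\,d\theta .
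$$
This is finite exactly when the weights reproduce polynomials of degree less than $\nu$. It is then a fixed positive multiple of
$$
(-1)^{\lceil\nu\rceil}\sum_{h,h'}p_hp_{h'}|h-h'|^{2\nu},
$$
where the $p_h$ are the coefficients of $p$ (Stein, 1999, Sect. 2.9). The unique minimizer of $Q$ is the intrinsic kriging filter.

Let $\langle\cdot\rangle$ denote the average over a period in $\theta$. The logarithmic Mahler measure of $p$ is $M(p)=\langle\log|p|\rangle$.

**Proposition 5.** *In this setting, let $K$ be Matérn with noninteger $\nu$. Suppose that $Q$ is finite for some filter, and let $p$ minimize it. Then latent Vecchia satisfies*
$$
\Delta/n\to M(p).
$$

The limit does not depend on the variance, the range, or the noise level. It is zero in one dimension. In two dimensions it can be positive, because the recursion may amplify some waves from one row to the next.

**Proposition 6.** *Let $d=2$, let $K$ be isotropic Matérn, and order the grid row by row.*

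1. *On a square grid with $\nu=7/2$ and $m=10$, latent Vecchia has $\lim\Delta/n>0.1$, while standard Vecchia has $\lim\Delta/n<0.048$. This holds for all $\sigma$, $\rho$, and $\tau$.*
2. *Suppose the spacing is $\delta$ within rows and $2\delta$ between rows, with $\nu=0.9$ and $m=3$. Then latent Vecchia has $\lim\Delta/n>0$, while every SGV partition has $\lim\Delta/n=0$.*

In both cases, Propositions 2 and 4 show that latent Vecchia is asymptotically the worst of the three methods once $\tau$ is large enough. In the second case, its error exceeds that of SGV by an unbounded factor at every noise level.

## 5 Ordering and conditioning on a line

Let $s_i=i/n$, ordered from left to right. Latent Vecchia is now an AR($m$) model observed with noise, and it satisfies the SGV rule.

### 5.1 Choosing $m$

The next result requires no regularity of the spectrum.

**Proposition 7.** *Let $K$ be stationary. If $\int\omega^{2m}dF=\infty$, then latent Vecchia has $\Delta/n\to0$. Otherwise, $\liminf\Delta/n>0$.*

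Thus the error per observation vanishes exactly when the process has fewer than $m$ mean-square derivatives. For Matérn covariances, the condition is $m\ge\nu$.

### 5.2 The size of the remaining error

**Proposition 8.** *Let $K$ be Matérn with noninteger $\nu<m$. Put $k=\lceil\nu\rceil$, $\alpha=\nu-\lfloor\nu\rfloor$, and*
$$
\kappa(\nu)=\max\Big\{1-2\alpha,\ \frac{1-\alpha}{k},\ 1-\frac{2\nu(1-\alpha)}{k}\Big\}.
$$
*Latent Vecchia satisfies $\Delta\lesssim n^{\kappa(\nu)}$. If $\alpha\ne1/2$, or if $\nu=3/2$, then $\Delta\asymp n^{\kappa(\nu)}$.*

The exponent does not depend on $m$. It equals $1/(2\nu+1)$ at half-integers, exceeds that value elsewhere, and tends to one as $\nu$ approaches an integer. Table 1 compares it with Proposition 4. For every $\nu\in(0,1)$ other than $1/2$, random ordering with one neighbor beats left-to-right ordering with any fixed number of neighbors by a power of $n$.

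| $\nu$ | 0.25 | 0.75 | 0.9 | 1.1 | 1.4 | 1.5 | 1.9 |
|---|---|---|---|---|---|---|---|
| Left to right, $m>\nu$ (exact) | 0.75 | 0.625 | 0.82 | 0.8 | 0.3 | 0.25 | 0.81 |
| Random, $m=1$ (upper bound) | 2/3 | 2/5 | 5/14 | 1/3 | 1/3 | 1/3 | 1/3 |

*Table 1: Exponent of $n$ in $\Delta$. The last row holds with high probability and omits logarithmic factors.*

For $\nu=1/2$, the left-to-right approximation is exact. We have not proved a matching lower bound for $\nu=5/2,7/2,\ldots$, or a rate for integer $\nu\le m$.

## 6 Conclusions and guidelines

For the likelihood of dense noisy data, SGV need not lie between standard and latent Vecchia. For rough covariances, it is the only one of the three whose error per observation is guaranteed to vanish.

This suggests three guidelines. First, SGV can be preferable even when latent Vecchia is affordable, particularly under coordinate ordering. Second, orderings with short latent paths are desirable, which complements the noise-free findings of Guinness (2018). Third, on a line, taking $m>\nu$ removes the leading error, but left-to-right ordering should be reconsidered when $\nu$ is near an integer.

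These guidelines rest on asymptotics with fixed $m$ and known parameters. Maxmin ordering is covered by Proposition 4, but we have not bounded its path length $L$.

## A Auxiliary facts

**Counting.** Partition $[0,1]^d$ into $O(r^{-d})$ cubes of diameter at most $r\le1$. Only the first $m$ locations in each cube can have $\delta_i>r$, so
$$
\#\{i:\delta_i>r\}\lesssim r^{-d}. \tag{4}
$$
In particular, $\sum_{i\ge2}\gamma(2\delta_i)=o(n)$.

**Determinants.** Let $x$ and $x^*$ be zero-mean random vectors, with $\operatorname{var}(x^*)$ of rank at most $N$. Since $\operatorname{var}(x)\preceq2\operatorname{var}(x^*)+2\operatorname{var}(x-x^*)$, concavity of the log-determinant gives
$$
\log\det\Big(I+\frac{\operatorname{var}(x)}{\tau^2}\Big)\le N\log\Big(1+\frac{2\mathrm E|x^*|^2}{N\tau^2}\Big)+\frac{2\mathrm E|x-x^*|^2}{\tau^2}. \tag{5}
$$
Piecewise constant interpolation of $y(\cdot)$ shows that $\Lambda_K=o(n)$.

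For a one-dimensional Matérn process with noninteger $\nu$, interpolation of degree $\lfloor\nu\rfloor$ on $N$ equal intervals has mean squared error $O(N^{-2\nu})$. Hence in that case
$$
\Lambda_K\lesssim n^{1/(2\nu+1)}\log n. \tag{6}
$$

**Low frequencies.** For stationary $K$, let $P_i(\omega)=\sum_jX^0_{ij}e^{\mathrm i\omega'(s_j-s_i)}$, where $X^0=X$ for latent Vecchia. In $L^2(F)$, this function has norm one and is orthogonal to $e^{\mathrm i\omega'(s_j-s_i)}$ for $j\in q_y(i)$. If $u$ is the part of $y$ with frequencies $|\omega|\le\Omega$, then $\operatorname{var}(u)\preceq\operatorname{var}(y)$ and
$$
\mathrm E|y-u|^2=nF(|\omega|>\Omega),\qquad \mathrm E|X^0u|^2=\sum_i\int_{|\omega|\le\Omega}|P_i|^2dF. \tag{7}
$$
Convergence of the last integrals to zero is condition (5) of Stein (2011).

**Lemma A.** *Suppose that no nonzero polynomial vanishes $F$-almost everywhere. Consider a sequence of functions $\sum_{j=0}^mc_je^{\mathrm i\omega'x_j}$ that is bounded in $L^2(F)$ and whose nodes $x_j$ tend to zero. Then a subsequence converges, locally uniformly and weakly in $L^2(F)$, to a polynomial in $L^2(F)$.*

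*Proof.* For each coordinate $l$, the divided difference of $x\mapsto e^{\mathrm ix\omega_l}$ at $x_{0l},\ldots,x_{jl}$ converges locally uniformly to $(\mathrm i\omega_l)^j/j!$. Repeated nodes are allowed. By Newton's interpolation formula, products of these divided differences span a space containing the given function.

On a sufficiently large ball, the Gram matrix of these products converges to a nonsingular matrix. The coefficients are therefore bounded, and a subsequence converges locally uniformly to a polynomial. Fatou's lemma places the limit in $L^2(F)$, and boundedness gives weak convergence. ∎

**Testing.** Suppose that some linear statistics of $z$ are independent under $\widehat f$, with variances $W_l$, and have variances $V_l$ under $f$. Data processing and superadditivity of KL divergence against a product measure give
$$
2\Delta\ge\sum_l\psi(V_l/W_l),\qquad \psi(x)=x-1-\log x\ge x/2-1. \tag{8}
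$$
For latent Vecchia and the statistic $\lambda'Xz$,
$$
W=|\lambda|^2+\tau^2|X'\lambda|^2,\qquad V=\operatorname{var}(\lambda'Xy)+\tau^2|X'\lambda|^2. \tag{9}
$$

## B Proofs

### Proof of Proposition 1

Under $\widehat f$, the vector $(X-Y)z=\xi+X\varepsilon$ has covariance $R^{-2}$, and $\det(X-Y)=\det X$. The Gaussian KL formula gives (1). Then $\tau^2\|RX\|^2=n-\|R\|^2$ gives (2).

For (3), use the ridge identity $|Rw|^2=\min_v\{|v|^2/\tau^2+|w-Xv|^2\}$ with $w=(X-Y)y$ and $v=y-u$. ∎

### Proof of Proposition 2

Here $\widehat f(z)=\prod_if(z_i\mid z_{q(i)})$, so
$$
2\Delta=\sum_i\log\{\operatorname{var}(z_i\mid z_{q(i)})/\tau^2\}-\Lambda_K.
$$
The summands are bounded. For $i>m$, the conditional variance tends uniformly to $\tau^2+\sigma^2\tau^2/(\tau^2+m\sigma^2)$ as $\delta_i\to0$. Apply (4) and $\Lambda_K=o(n)$. ∎

### Proof of Proposition 3

Let $\pi(i)=\max q_y(i)$ and $\bar q(i)=\{i\}\cup q_y(i)$. The SGV rule gives $q_y(i)\subset\bar q(\pi(i))$. By induction, $y_{\bar q(i)}$ has the same distribution under $\widehat f^{\,0}$ as under $f$.

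*Observed neighbors.* Let $G=\operatorname{var}(y_{q_z(i)}\mid y_{q_y(i)})$ and $g=\operatorname{cov}(y_{q_z(i)},y_i\mid y_{q_y(i)})$. The coefficients of $z_{q_z(i)}$ in row $i$ of $A$ are
$$
(G+\tau^2I)^{-1}g=\tau^{-2}\operatorname{cov}(y_{q_z(i)},y_i\mid y_{q_y(i)},z_{q_z(i)}).
$$
Each observed neighbor is within $2\delta_i$ of a latent neighbor. By Cauchy–Schwarz,
$$
t_i:=\sum_j|Y_{ij}|\le m\,\gamma(2\delta_i)^{1/2}/\tau^2.
$$
Put $T=\sum_it_i^2$. We also have $D_i^0-D_i=g'(G+\tau^2I)^{-1}g$, $g'G^{-1}g\le D_i^0$, and $G\preceq m\sigma^2I$. Hence
$$
1\le D_i^0/D_i\le1+m\sigma^2/\tau^2. \tag{10}
$$

Write $c_{ij}'y=\mathrm E(y_j\mid y_{q_y(i)})$. Regressing first on the latent neighbors gives $X=X_1+H$, where $X_1=D^{-1/2}(I-B^0)$ and row $i$ of $H$ is $\sum_jY_{ij}c_{ij}'$.

*The determinant.* The matrix $Z=HX_1^{-1}$ is strictly lower triangular. Under the skeleton, $c_{ij}'y$ has its exact variance, which is at most $\sigma^2$. By (10), $(X_1'X_1)^{-1}$ is dominated by the skeleton covariance. It follows that $\|Z\|^2\le\sigma^2T$.

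Let $R_1=(I+\tau^2X_1X_1')^{-1/2}$. We have $X=(I+Z)X_1$, $\det X=\det X_1$, and $\operatorname{tr}Z=0$. Concavity of the log-determinant therefore gives
$$
\Lambda(X)-\Lambda(X_1)\le\operatorname{tr}\{(I-R_1^2)(Z+Z'+Z'Z)\}\le\|R_1\|^2+2\|Z\|^2.
$$
Since $x/(1+x)\le\log(1+x)$, we have $\|R_1\|^2\le\Lambda(X_1)\le\Lambda(X^0)$. Thus
$$
\Lambda(X)\le2\Lambda(X^0)+2\sigma^2T.
$$

*The noise.* The operator norms of $R$ and $\tau RX$ are at most one, so
$$
\tau^2\|R(X-Y)\|^2-n\le-\|R\|^2+2\tau\|R\|\|Y\|+\tau^2\|Y\|^2\le2\tau^2T.
$$

*The signal.* The assumption on $u$ gives $\operatorname{var}(c_{ij}'u)\le\sigma^2$, and hence $\mathrm E|Hu-Yy|^2\le4\sigma^2T$. By (10),
$$
\mathrm E|Xu-Yy|^2\le2(1+m\sigma^2/\tau^2)\,\mathrm E|X^0u|^2+8\sigma^2T.
$$
Insert these three bounds into (1) and (3), and use $\Lambda_K\ge0$. ∎

### Proof of Proposition 4

The map $\pi$ defines a tree rooted at 1. Under both $f$ and $\widehat f^{\,0}$, the increment $y_i-y_{\pi(i)}$ has variance at most $\gamma(\delta_i)$.

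*Part 1.* Fix an integer $J$ and a radius $r$. Mark the vertices with $\delta_i>r$, and those whose depth lies in the least populated residue class modulo $J$. By (4), at most $n/J+O(r^{-d})$ vertices are marked.

Every vertex $i$ reaches a first marked vertex $i^*$ in fewer than $J$ steps toward the root. The skeleton variance of $y_i-y_{i^*}$ is thus at most $J^2\gamma(r)$. Applying (5) under the skeleton, with $x_i^*=y_{i^*}$, gives
$$
\limsup\frac{\Lambda(X^0)}n\le \frac1J\log\Big(1+\frac{2J\sigma^2}{\tau^2}\Big)+\frac{2J^2\gamma(r)}{\tau^2}.
$$
Letting $r\to0$ and then $J\to\infty$ shows that $\Lambda(X^0)=o(n)$. Now take $u=0$ in Proposition 3.

*Part 2.* Consider any sequence of functions $P_i$ with $\delta_i\to0$. By roughness, Lemma A applies, and every subsequential limit is constant. Each $P_i$ is orthogonal to an exponential that converges to 1 in $L^2(F)$, so the constant is zero.

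For fixed $\Omega$, the integrals in (7) therefore tend to zero uniformly as $\delta_i\to0$. They are at most one, so (4) gives $\mathrm E|X^0u|^2=o(n)$. Proposition 3 yields $\limsup\Delta/n\le F(|\omega|>\Omega)/(2\tau^2)$. Let $\Omega\to\infty$.

*Part 3.* Let $\mathcal A$ consist of the vertices with $\delta_i>r$ and all their ancestors in the tree. Then $|\mathcal A|\lesssim Lr^{-d}$, and $\mathcal A$ contains the latent parents of its members. Define $u_i=y_i$ on $\mathcal A$, and recursively $u_i=(B^0u)_i$ elsewhere. This gives $\mathrm E|X^0u|^2=|\mathcal A|$.

Let $i^*$ be the first vertex of $\mathcal A$ on the path from $i$ to the root. Following this path shows that, under the skeleton,
$$
y_{\bar q(i)}=\Phi_i\,y_{\bar q(i^*)}+\text{independent noise}
$$
for some matrix $\Phi_i$. The same recursion gives $u_{\bar q(i)}=\Phi_i\,y_{\bar q(i^*)}$.

Both $y_{\bar q(i)}$ and $y_{\bar q(i^*)}$ have their exact distributions under the skeleton. Hence $u$ satisfies the assumption of Proposition 3, and $\mathrm E(u_i-y_{i^*})^2\le L^2\gamma(r)$. The same bound holds for $\mathrm E(y_i-y_{i^*})^2$, so $\mathrm E|y-u|^2\le4nL^2\gamma(r)$. Proposition 3 and (5) now give
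$$
\Delta\lesssim Lr^{-d}\log n+nL^2r^{2\eta}.
$$
Take $r=n^{-1/(d+2\eta)}$.

For a random ordering, fix times $j_0>\cdots>j_\ell$ and reveal the locations backward in time. Given those after time $j_t$, the neighbor locations of $s_{j_{t-1}}$ are known, and $s_{j_t}$ is uniform on the $j_t$ remaining locations. Thus $j_t\in q(j_{t-1})$ has conditional probability at most $m/j_t$. The expected number of directed paths of length $\ell$ is at most $n\{m(1+\log n)\}^\ell/\ell!$. This is below $1/n$ when $\ell$ is a sufficiently large multiple of $\log n$. ∎

### Proof of Proposition 5

*The filter.* Let $p_n$ be the exact kriging filter for the lags $\delta S$, and let $v$ be its error variance. Define $Q_n$ by replacing $|\theta|^{-2\nu-d}$ in $Q$ with $(\delta^2/\rho^2+|\theta|^2)^{-\nu-d/2}$. Then $v=c\,\delta^{2\nu}Q_n(p_n)$ for a constant $c>0$, and
$$
Q_n(p_n)\le Q_n(p)\le Q(p).
$$
By Parseval's identity on one period, any combination $\sum_ja_jy_j$ of grid values has variance $\gtrsim\delta^{2\nu}|a|^2$. So the coefficients of $p_n$ are bounded. Fatou's lemma and uniqueness of the minimizer give
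$$
p_n\to p,\qquad Q_n(p_n)\to Q(p),\qquad v\asymp\delta^{2\nu}. \tag{11}
$$

For each $\epsilon>0$, the parts of these integrals over $|\theta|>\epsilon$ also converge. The part over $|\theta|\le\delta\Omega$ therefore tends to zero for fixed $\Omega$. By (3) and (7), $\mathrm E|RXy|^2=o(n)$.

*The determinant.* Replace the $O(n^{1-1/d})$ exceptional rows of $X$ by wrapping the filter around the grid, with a phase factor $e^{\mathrm i\phi_l}$ in direction $l$. The resulting matrix has singular values $|p_n(\theta)|/\sqrt v$, with $\theta$ on a shifted Fourier grid.

Each entry of $Xy$ has variance one, so the variance bound above shows that both matrices have polynomially bounded norms. By interlacing of singular values, the replacement changes $\log\det(I+\tau^2X'X)$ by $O(n^{1-1/d}\log n)$ and $\|R\|^2$ by $O(n^{1-1/d})$. Triangularity of the original matrix gives $\log\det(X'X)=-n\log v+O(n^{1-1/d}\log n)$. Averaging over the phases, we obtain
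$$
\Lambda(X)=n\big\langle\log(|p_n|^2+v/\tau^2)\big\rangle+O(n^{1-1/d}\log n) \tag{12}
$$
and $\|R\|^2=n\langle v/(v+\tau^2|p_n|^2)\rangle+o(n)=o(n)$.

By the reverse Fatou lemma, the average in (12) has upper limit at most $2M(p)$. It is also at least $2M(p_n)$. The Mahler measure is continuous on nonzero polynomials of bounded degree (Boyd, 1998), so $M(p_n)\to M(p)$. Now apply (2). ∎

### Proof of Proposition 6

Let $a$ and $b$ be the Fourier symbols of one grid step to the left and one grid step down.

*Part 1.* There are no ties at the tenth neighbor. The lags are
$$
(-1,0),\ (-2,0),\qquad (x,-1)\ \text{for } |x|\le2,\qquad (x,-2)\ \text{for } |x|\le1.
$$
The filters that annihilate cubic polynomials are exactly $p=f_0+cf_1$, where
$$
f_0=(1-a)^2(1-b)(1-b/a),\qquad f_1=b(1-a)^2(1-1/a)^2.
$$
Indeed, these have the required support and vanish to fourth order. Conversely, take the difference of two such filters. Testing it against $(h_2+1)(h_2+2)h_1^j$ for $j\le1$ shows that it vanishes on row 0. Testing against $(h_2+1)h_1^j$ for $j\le2$ shows that it vanishes on row $-2$. It is thus a multiple of the fourth difference $f_1$.

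Let $[\cdot,\cdot]$ be the bilinear form with kernel $|h-h'|^7$. The centered fourth differences of $|x|^7$ at $0,1,2$ are $248$, $1682$, and $8400$. Direct summation gives $[f_1,f_1]=4832$ and
$$
[f_0,f_1]=32\sqrt2+500\sqrt5-4000\sqrt{10}+4913\sqrt{17}-8157\approx614.0 .
$$
The minimizer is $c=-[f_0,f_1]/4832$, so $|c|>1/8$.

Put $a=e^{2\mathrm i\phi}$ and $b=xe^{\mathrm i\phi}$. Then
$$
p=(1-a)^2(1-wx+x^2),\qquad w=2\cos\phi+4c\,e^{-\mathrm i\phi}\sin^2\phi .
$$
The roots in $x$ have moduli $e^{\pm t}$, where $\sinh t\ge|\operatorname{Im}w|/2\ge|\sin\phi|^3/4$. Jensen's formula and concavity of $\operatorname{arsinh}$ give
$$
M(p)=\langle t\rangle\ge\frac4{3\pi}\operatorname{arsinh}\frac14>0.1 .
$$
The limit in Proposition 2 is less than $\frac12\log1.1<0.048$.

*Part 2.* The lags are $(-1,0)$, $(-2,0)$, and $(0,-2)$. Hence $p=p_0(a)-w_3b$, where $p_0(a)=1-w_1a-w_2a^2$ and $w_1=1-w_2-w_3$. The kriging equations are
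$$
\begin{pmatrix}2&1+5^\nu-8^\nu\\1+5^\nu-8^\nu&2\cdot5^\nu\end{pmatrix}
\begin{pmatrix}w_2\\w_3\end{pmatrix}
=\begin{pmatrix}2-4^\nu\\1+5^\nu-4^\nu\end{pmatrix}.
$$
For $\nu=0.9$, they give $(w_1,w_2,w_3)=(1.562,-0.673,0.110)$ to three decimals. Near $\theta=0$,
$$
|p_0(e^{\mathrm i\theta})|^2=w_3^2+\{(w_1+2w_2)^2+w_3(w_1+4w_2)\}\theta^2+O(\theta^4).
$$
The coefficient in braces is less than $-0.07$, so $|p_0|<w_3$ on an interval. By Jensen's formula,
$$
M(p)=\langle\log\max(|p_0|,w_3)\rangle>\langle\log|p_0|\rangle\ge0.
$$
The claim for SGV is part 2 of Proposition 4. ∎

### Proof of Proposition 7

Strict positive definiteness implies that $F$ has infinite support, so Lemma A applies. Put $\chi(\omega)=n(1-e^{-\mathrm i\omega/n})$. For $i>m$, all $P_i$ equal a single function
$$
P=\sum_{j=0}^mb_j\chi^j,\qquad P\perp e^{-\mathrm i\omega/n}\chi^l\quad(0\le l<m). \tag{13}
$$
The vector $b$ is bounded, by the Gram-matrix argument in Lemma A.

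Suppose first that $\int\omega^{2m}dF=\infty$, and let $\ell<m$ be the largest integer with $\int\omega^{2\ell}dF<\infty$. Any subsequential limit of $P$ is a polynomial of degree at most $\ell$. For $l\le\ell$, dominated convergence gives $e^{-\mathrm i\omega/n}\chi^l\to(\mathrm i\omega)^l$ in $L^2(F)$. The limit is therefore orthogonal to itself, and so it is zero. The argument for part 2 of Proposition 4 now gives $\Delta=o(n)$.

Next we show that, for every stationary $K$ and all large $n$,
$$
\Delta\ge c\,n|b|^2-C \tag{14}
$$
with $c>0$. Choose a compact interval containing $m+1$ support points of $F$ in its interior. Choose a nonnegative $\varphi\in C_c^\infty(0,1)$ whose Fourier transform has no zeros on that interval, and put $\lambda_i=n^{-1/2}\varphi(s_i)$.

Away from the endpoints, $X$ is a combination of divided differences with bounded coefficients. Hence $|\lambda|+|X'\lambda|\lesssim1$. On the other hand,
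$$
\operatorname{var}(\lambda'Xy)=\int\Big|\sum_i\lambda_ie^{\mathrm i\omega s_i}\Big|^2|P|^2dF\gtrsim n|b|^2.
$$
Now (8) and (9) give (14). If $\int\omega^{2m}dF<\infty$, then $1=\int|P|^2dF\lesssim|b|^2$, so $\Delta\gtrsim n$. ∎

### Proof of Proposition 8

Set $\Omega=n^{(1-\alpha)/k}$. The three terms of $\kappa(\nu)$ correspond to $n^{1-2\alpha}$, $\Omega$, and $n\Omega^{-2\nu}$. Note that
$$
\frac{1-\alpha}k-\frac1{2\nu+1}=\frac{\nu(1-2\alpha)}{k(2\nu+1)}. \tag{15}
$$

*Coefficients.* By (11), $v\asymp n^{-2\nu}$ and $p_n\to(1-x)^kp_*(x)$, where $x=e^{-\mathrm i\theta}$. Here $p_*$ is the Yule–Walker polynomial of order $m-k$ for the $k$th differences of the process with generalized spectral density $|\theta|^{-2\nu-1}$. We use two standard facts (Brockwell and Davis, 1991): Yule–Walker polynomials have no zeros in the closed unit disk, and the fitted autoregression reproduces the autocovariances up to its order.

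Split $P=p_n(\omega/n)/\sqrt v$ into $P_-=\sum_{j<k}b_j\chi^j$ and $P_+=\sum_{j\ge k}b_j\chi^j$. Convergence of $p_n$ and $p_*(1)\ne0$ give
$$
|b_k|\asymp\Omega^{-k},\qquad |b_j|\lesssim\Omega^{-k}n^{k-j}\quad(j>k),\qquad |P_+|\lesssim(|\chi|/\Omega)^k.
$$

Let $\beta=\max_{j<k}|b_j|$. The first $k$ orthogonality relations in (13) form a linear system for $b_0,\ldots,b_{k-1}$. Because $k-1<\nu$, its matrix converges to a nonsingular Gram matrix. Using $|\chi|\le\min(|\omega|,2n)$, we get
$$
\beta\lesssim\Omega^{-k}\int|\chi|^k(1+|\chi|)^{k-1}dF\lesssim\Omega^{-k}\times
\begin{cases}n^{1-2\alpha},&\alpha<1/2,\\ \log n,&\alpha=1/2,\\ 1,&\alpha>1/2.\end{cases} \tag{16}
$$

*Upper bound.* Exactly $k$ zeros of $p_n$ tend to 1, and the others stay away from the unit circle. Hence $|p_n|\gtrsim\min_{j\le k}|\theta-\theta_j|^k$ on $[-\pi,\pi]$ for some angles $\theta_j$. Since $M(p_n)=0$, (12) gives
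$$
\Lambda(X)=n\Big\langle\log\Big(1+\frac v{\tau^2|p_n|^2}\Big)\Big\rangle+O(\log n)\lesssim nv^{1/(2k)}\asymp\Omega .
$$
By (3) and (7), $\mathrm E|RXy|^2\lesssim1+n\beta^2+n\Omega^{-2\nu}$. The upper bound follows from (2) and (16).

*The lower bound $n^{1-2\alpha}$ for $\alpha<1/2$.* The fitted autoregression has the exact variance for the $(k-1)$th difference, so
$$
\frac1{2\pi n}\int_{-\pi n}^{\pi n}\frac{|\chi|^{2k-2}}{|P|^2}\,d\omega=\int|\chi|^{2k-2}dF\lesssim1.
$$
On $1\le\omega\le\epsilon n^{1-2\alpha}$, we have $|P|\lesssim|\chi|^{k-1}(\beta+\epsilon n^{-\alpha})$. Therefore $\epsilon n^{-2\alpha}\lesssim(\beta+\epsilon n^{-\alpha})^2$ for large $n$, with a constant independent of $\epsilon\in(0,1)$. A small fixed $\epsilon$ gives $\beta\gtrsim n^{-\alpha}$. Then (14) gives $\Delta\gtrsim n^{1-2\alpha}$.

*Local test vectors.* By the preceding bound and (15), only the case $n^{1-2\alpha}\le\Omega$ remains. In this case, (16) and the bounds before it give $|b_j|\lesssim\Omega^{-j}$ for all $j$.

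Fix a nonzero, nonnegative $\varphi\in C_c^\infty(0,1)$, and put
$$
\lambda_i^{(l)}=(\Omega/n)^{1/2}\varphi(\Omega s_i-l),\qquad l=1,\ldots,\lfloor\Omega\rfloor-2.
$$
These vectors satisfy $|\lambda^{(l)}|\asymp1$ and $|X\lambda^{(l)}|+|X'\lambda^{(l)}|\lesssim1$. For large $n$, their supports remain disjoint after multiplication by $X$ or by $X'$. In particular, the statistics $\lambda^{(l)\prime}Xz$ are independent under $\widehat f$, with variances of order one.

*The lower bound $\Omega$ for $\alpha<1/2$.* The test vectors show that $X$ has $\gtrsim\Omega$ bounded singular values. Now
$$
\Lambda(X)-\|R\|^2=\sum_j\Big\{\log(1+\mu_j)-\frac{\mu_j}{1+\mu_j}\Big\},
$$
where the $\mu_j$ are the eigenvalues of $(\tau^2X'X)^{-1}$. Each term is positive and increasing in $\mu_j$, so the sum is $\gtrsim\Omega$. By (6) and (15), $\Lambda_K=o(\Omega)$. Hence (2) gives $\Delta\gtrsim\Omega$.

*The lower bound $n\Omega^{-2\nu}$ for $\alpha>1/2$.* For $\omega\in[\Omega/2,\Omega]$, we have $|P_-|\lesssim1/\Omega$ and $|P_+|\asymp1$. On the same interval, $|\sum_i\lambda_i^{(l)}e^{\mathrm i\omega s_i}|^2\gtrsim n/\Omega$. Thus
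$$
\operatorname{var}(\lambda^{(l)\prime}Xy)\gtrsim n\Omega^{-2\nu-1},
$$
which diverges by (15). Summing in (8) gives $\Delta\gtrsim n\Omega^{-2\nu}$.

*The case $\nu=3/2$.* The limiting second differences form an MA(1) process with lag-one correlation $1/4$. Let $g$ be its spectral density with respect to $d\theta/2\pi$, and let $v_*$ be the error variance of $p_*$. Put $\zeta=g(0)p_*(1)^2/v_*$.

The part of $\lambda^{(l)\prime}Xy$ due to $P_-$ has variance $\lesssim n\beta^2/\Omega\to0$. Filtering $y$ by $P_+$ gives a stationary sequence whose spectral density is uniformly bounded and tends to $\zeta$ when $\theta\to0$ and $n|\theta|\to\infty$. Hence, uniformly in $l$,
$$
\operatorname{var}(\lambda^{(l)\prime}Xy)=\zeta|\lambda^{(l)}|^2+o(1).
$$

By the Durbin–Levinson recursion,
$$
\log\zeta=\sum_{j>m-2}\log\frac{1+\phi_j}{1-\phi_j},\qquad
\phi_j=\frac{-(-\vartheta)^j}{1+\vartheta^2+\cdots+\vartheta^{2j}},\quad\vartheta=2-\sqrt3,
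$$
where the $\phi_j$ are the partial autocorrelations of the MA(1) process. The terms alternate in sign and strictly decrease in modulus, so $\zeta\ne1$. By (9), each ratio $V_l/W_l$ stays away from one. Then (8) gives $\Delta\gtrsim\Omega=n^{1/4}$. ∎
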